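# Fair Policy Learning under Bipartite Network Interference: A Short Proof and a Correction of the Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Nethery, Chen and Bargagli-Stoffi (2026) learn a fair policy under bipartite network interference by minimizing the welfare disparity between two subgroups over an approximate Pareto frontier. Their main theorem bounds the expected regret by a multiple of $M/\sqrt n$. We prove this rate, for the same procedure and under the same spatial mixing condition, without blocking, coupling, or any entropy condition on the treatment effect class. Spatial dependence enters only through the variance of an average. The theorem cannot be proved exactly as printed, because it is false for every bounded slack parameter and its proof uses conditions that it does not list. With those conditions made explicit, we obtain the one-sided bound for a slack that still vanishes. We also obtain the two-sided bound for convex policy classes with a margin, and show that without a further condition no choice of slack gives it.

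*Keywords: Causal Inference; Spillovers; Pareto Optimality; Spatial Mixing; Welfare Disparity*

## 1 Introduction

### 1.1 Motivation

Emission controls are installed at power plants, while their health effects are felt in communities downwind. Treatments and outcomes thus belong to different sets of units, and each treatment reaches many outcomes. This structure is called *bipartite network interference* (BNI). Kim, Nethery, Chen and Bargagli-Stoffi (2026), hereafter KNCB, ask which Pareto-optimal allocation benefits two subgroups most equally under BNI.

Their procedure estimates the Pareto frontier up to a slack $\lambda/\sqrt n$ and selects the policy of least estimated disparity. Its regret $R_\lambda$ is the disparity of that policy minus the least disparity on the true frontier. The main guarantee, their Theorem 3, is printed with an unmatched absolute value bar and can be read in two ways:

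$$\mathbb E R_\lambda\lesssim M/\sqrt n, \tag{1}$$

$$\mathbb E|R_\lambda|\lesssim M/\sqrt n. \tag{2}$$

Here $n$ is the number of outcome units and $M$ bounds the effects. We treat both readings.

### 1.2 Related Work

The procedure originates with Viviano and Bradic (2024), who study independent data. They show that a large enough slack puts the true frontier inside the estimated one with high probability, and they deduce a regret bound. Our final step is their argument, which rests on the usual comparison for empirical welfare maximization (Kitagawa and Tetenov, 2018). Letting the slack exceed the sampling error is also familiar from set estimation (Chernozhukov, Hong and Tamer, 2007).

KNCB carry this approach to BNI using the A-learning estimator of Kim et al. (2025). Theirs is the only earlier argument we know for this theorem. It combines a law of large numbers for random fields, Bernstein blocking, coupling to independent blocks, McDiarmid's inequality, and empirical process bounds over both the treatment effect class and the policy class. We retain only the bound over the policy class, which concerns independent variables. The rest is replaced by the classical summation of covariances over spatial shells (see Jenish and Prucha, 2009).

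Three further ideas are borrowed. Our two-sided proof uses the observation of Martinez, Bertran and Sapiro (2020) that, for two groups, minimax and least-disparity Pareto solutions agree. Its margin condition is of sharp-minimum type (Burke and Ferris, 1993), and Bian et al. (2026) likewise use a separation condition for two-sided regret in a different Pareto problem. Our first counterexample exploits the instability of a Pareto set at a tie in one objective, as Xu (2026) does for bandits.

### 1.3 Contribution and Organization

The simplification comes from the form of the estimated welfare. It is an average of estimated total effects, one for each intervention unit, multiplied by numbers in $[0,1]$. The errors in these effects therefore contribute at most their average absolute size, whatever the policy. No supremum over a function class is ever taken of a sum of dependent variables.

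We prove (1) for every $\lambda\ge Mn^{1/4}$ (Theorem 1). We prove (2) for $\lambda=4M$ under convexity and a margin condition (Theorem 2). These statements differ from the printed one in three respects.

- **The slack is specified.** Both (1) and (2) fail for every bounded $\lambda$, including the choice made in KNCB's proof (Proposition 1(a)).
- **The two-sided bound has an extra hypothesis.** Without one, (2) fails for every sequence of slack parameters (Proposition 1).
- **Three regularity conditions are listed.** KNCB's argument needs conditions of this kind but omits them from the theorem (Section 3.2 and Proposition 2).

Section 2 gives the setup and Section 3 the procedure and results. Section 4 presents the counterexamples, and Section 5 discusses limitations. The results of Section 3 are proved in Appendix A, which uses no lemma of KNCB.

## 2 Setup

Outcome unit $i\in[n]$ has covariates $X_i$ and a subgroup label $S_i\in\{0,1\}$. Intervention unit $j\in[J]$ has covariates $Z_j$ and a treatment $A_j\in\{0,1\}$. A fixed interference map $(H_{ij})$ defines the exposures $\bar A_i=J^{-1}\sum_jH_{ij}A_j$. Smaller outcomes are better.

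A policy $\pi\in\Pi$ treats unit $j$ with probability $\pi_j=\pi(\eta_j,Z_j)\in[0,1]$, where $\eta_j$ is a fixed-dimensional summary of the outcome covariates. Put $\hat p_s=n^{-1}\sum_i\mathbf 1\{S_i=s\}$ and $p_s=\mathbb E\hat p_s$.

We write $\|\xi\|_2=(\mathbb E\xi^2)^{1/2}$ and $x^+=\max(x,0)$. Constants in $\lesssim$ depend only on the constants in the assumptions, and not on $n$, $J$, $M$ or $\lambda$. Suprema and selected policies are taken to be measurable.

### 2.1 Modeling Assumptions

We keep KNCB's labels.

**(M1)** *Linear exposure model.* $Y_i(\bar a)=f_0(X_i,\alpha_0)+\bar a f_A(X_i,\beta_0)+\epsilon_i$, with independent centered errors.

**(M2)** *Additive summary.* $\eta_j=n^{-1}\sum_i\phi_{ij}(S_i,X_i)$ for nonrandom maps $\phi_{ij}$.

KNCB take these maps to be linear, for example $\phi_{ij}(s,x)=H_{ij}\cdot(s,x)$. Given an estimator $\hat\beta$, we abbreviate $f_i=f_A(X_i,\beta_0)$ and $\hat f_i=f_A(X_i,\hat\beta)$.

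## 3 Fair Policy Learning under BNI

Define

$$U_{js}=\frac1n\sum_{i=1}^nH_{ij}\mathbf 1\{S_i=s\}f_i,\qquad T_{js}=\frac{\mathbb EU_{js}}{p_s}.$$

Thus $T_{js}$ is the total effect of unit $j$ on subgroup $s$.

**Definition 3.1. Welfare and Disparity.** For $\pi\in\Pi$,

$$W_s(\pi)=\frac1J\sum_{j=1}^J\frac{\mathbb E[\pi_jU_{js}]}{p_s},\qquad D(\pi)=|W_1(\pi)-W_0(\pi)|.$$

This is KNCB's welfare $\mathbb E[H_{ij}f_i\pi_j\mid S_i=s]$, with $i$ and $j$ drawn uniformly. For $\nu\in[0,1]$, let

$$W_\nu=(1-\nu)W_0+\nu W_1,\qquad g_\nu(\pi)=W_\nu(\pi)-\inf_\Pi W_\nu,\qquad G(\pi)=\min_{\nu\in[0,1]}g_\nu(\pi).$$

KNCB's Pareto frontier is $\Pi_0=\{\pi:G(\pi)=0\}$, assumed nonempty. The gap $G(\pi)$ measures how far $\pi$ falls short of it in welfare. The benchmark is $D^*=\inf_{\Pi_0}D$.

### 3.1 Optimization over the Estimated Frontier

Let $\hat U_{js}$ be $U_{js}$ with $\hat f_i$ in place of $f_i$, and set

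$$\hat T_{js}=\frac{\hat U_{js}}{\hat p_s},\qquad \hat W_s(\pi)=\frac1J\sum_{j=1}^J\pi_j\hat T_{js},$$

with $0/0=0$. Define $\hat W_\nu$, $\hat g_\nu$ and $\hat D$ from $\hat W_0,\hat W_1$ as above. Take $K=\lceil\sqrt n\rceil$ and an equally spaced grid $\nu_1,\dots,\nu_K$ that comes within $1/K$ of every point of $[0,1]$. The procedure and its regret are

$$\hat\Pi_0(\lambda)=\Big\{\pi\in\Pi:\min_k\hat g_{\nu_k}(\pi)\le\frac\lambda K\Big\},\qquad \hat\pi_\lambda\in\operatorname*{arg\,min}_{\hat\Pi_0(\lambda)}\hat D,\qquad R_\lambda=D(\hat\pi_\lambda)-D^*.$$

Like KNCB, we suppose that the minimum is attained.

### 3.2 Theoretical Results

We use KNCB's spatial conditions (Sp1)–(Sp2), recalled in Appendix A.1, and two of their three estimation assumptions.

**(Est1)** *Boundedness.* $|f_i|,|\hat f_i|\le M$ and, after normalization, $|H_{ij}|\le1$. The quantities $1/p_s$ and $\phi_{ij}(S_i,X_i)$ are uniformly bounded.

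**(Est3)** *Policy entropy.* For some $p'<2$, $\log\mathcal N(\varepsilon,\Pi,L^2(Q))\lesssim\varepsilon^{-p'}$ uniformly over finitely supported probability measures $Q$.

We have stated (Est1) for the quantities to which KNCB apply it in their proofs. They leave the measure in (Est3) unspecified, and we adopt the usual uniform reading. Their entropy condition (Est2) on $f_A$ is not needed. The remaining conditions are as follows.

**(R1)** *Root-$n$ effect estimate.* The error $r_n=n^{-1}\sum_i|\hat f_i-f_i|$ satisfies $\|r_n\|_2\lesssim M/\sqrt n$.

**(R2)** *Sampling of intervention units.* The $Z_j$ are independent, and $J\gtrsim n$.

**(R3)** *Continuity in the summary.* Every $\pi\in\Pi$ is $L$-Lipschitz in $\eta$.

Each corresponds to a step in KNCB's argument.

- They take the root-$n$ consistency of $\hat\beta$ as given in their Section 3.1, and Term B of their Section A.6 needs such a rate in expectation. Condition (R1) is a mean-square form of this premise. It holds if $f_A/M$ is uniformly Lipschitz in $\beta$ and $\mathbb E|\hat\beta-\beta_0|^2\lesssim1/n$. No sample splitting is required.
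- Their Term A bounds a centered average over $J$ intervention units by $n^{-1/2}$, which is the role of (R2). Kim et al. (2025) also let $J$ grow in proportion to $n$.
- Their Lemma 1 converts closeness of summaries into closeness of treatment probabilities, which is the role of (R3).

Throughout this section we assume (M1)–(M2), (Sp1)–(Sp2), (Est1), (Est3) and (R1)–(R3). One lemma contains all the probability.

**Lemma 1. Concentration of the Welfare Function.** *The error $\delta=\max_s\sup_{\pi\in\Pi}|\hat W_s(\pi)-W_s(\pi)|$ satisfies $\|\delta\|_2\lesssim M/\sqrt n$.*

Appendix A.3 proves this by the triangle inequality, a variance bound for the outcome units, and the standard maximal inequality for the independent intervention units.

**Theorem 1. Regret Bound.** *For every $\lambda>0$,*

$$\mathbb ER_\lambda^+\lesssim\frac M{\sqrt n}+\frac{M^3}{\lambda^2},\qquad \mathbb P\big(\Pi_0\not\subseteq\hat\Pi_0(\lambda)\big)\lesssim\frac{M^2}{\lambda^2},\qquad \mathbb EG(\hat\pi_\lambda)\lesssim\frac{M+\lambda}{\sqrt n}.$$

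*In particular, for every $\lambda\ge Mn^{1/4}$,*

$$\mathbb E|W_1(\hat\pi_\lambda)-W_0(\hat\pi_\lambda)|-\inf_{\pi\in\Pi_0}|W_1(\pi)-W_0(\pi)|\lesssim\frac M{\sqrt n}.$$

See Appendix A.4. The second and third bounds take the place of KNCB's two frontier theorems. At $\lambda=Mn^{1/4}$, both the slack $\lambda/K$ and the expected Pareto gap are $O(Mn^{-1/4})$.

**Remark 3.1.** Suppose only that $r_n=O_P(n^{-1/2})$, in place of (R1). The same proof gives $\delta=O_P(n^{-1/2})$, and then $R_\lambda^+=O_P(n^{-1/2})$ whenever $\lambda\to\infty$, however slowly. By Proposition 1(a), this condition on $\lambda$ cannot be weakened.

**Remark 3.2.** A planner concerned with the $J$ plants actually observed may define welfare as $J^{-1}\sum_j\pi_jT_{js}$. Then $\delta\le\max_sJ^{-1}\sum_j|\hat T_{js}-T_{js}|$. Theorem 1 follows for every $J$ and every policy class, without (M2), (Est3), (R2), (R3) or any maximal inequality.

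**Remark 3.3.** KNCB's optional budget constraint does not appear in the benchmark of their theorem. It can be included in Theorem 1 by restricting $\Pi$ throughout, even in a data-dependent way, since this can only decrease $\delta$.

The two-sided bound requires the ends of the frontier to be stable. Write $W=(W_0,W_1)$ and $\hat W=(\hat W_0,\hat W_1)$.

**(Mar)** *Convexity and margin.* The class $\Pi$ is convex, and $W(\Pi)$ and $\hat W(\Pi)$ are closed. There are $\kappa\ge1$ and $\pi^0,\pi^1\in\Pi$ such that

$$|W_{1-s}(\pi)-W_{1-s}(\pi^s)|\le\kappa\,[W_s(\pi)-W_s(\pi^s)]\qquad\text{for all }\pi\in\Pi,\ s\in\{0,1\}.$$

The inequality holds for some $\kappa$ if, for example, $W(\Pi)$ is a polygon on which each coordinate has a unique minimizer.

**Theorem 2. Two-Sided Regret Bound.** *Under (Mar), for every $\lambda\ge4M$,*

$$\mathbb E|R_\lambda|\lesssim\kappa\,\frac{M+\lambda}{\sqrt n}.$$

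*Thus (2) holds for $\lambda=4M$ and bounded $\kappa$.*

Appendix A.5 proves this by comparing $\hat\pi_\lambda$ with the empirical minimax policy.

## 4 Counterexamples

### 4.1 Example Setup

Let $n$ be even, $J=n+1$, $H_{ij}=1$, $Z_j=0$ and $\eta_j=n^{-1}\sum_i(S_i,X_i)$. Place the outcome units at distinct lattice points, with $(S_i,X_i)$ i.i.d. and $S_i$ a fair coin. If $S_i=0$, let $X_i=-1$. If $S_i=1$, let $X_i=\pm1$ with mean $\theta$.

Treatments are independent fair coins with known propensity. Take $f_0=0$ known, $\epsilon_i=0$, and $f_A(x,\beta)=\beta x$ with $|\beta|\le M=2$ and $\beta_0=1$. Let $\Pi$ consist of the constant policies $a\in[0,1]$.

All outcome units share one exposure $\bar A$, and $\bar A\ne1/2$ because $J$ is odd. The A-learning equation is

$$0=\frac1n\sum_iX_i(Y_i-\bar A\beta X_i)(\bar A-\tfrac12)=(1-\beta)\bar A(\bar A-\tfrac12).$$

Hence $\hat\beta=1$ outside an event of probability $2^{-J}$. All of KNCB's assumptions hold, and so do (R1)–(R3).

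### 4.2 Example Results

**Proposition 1. Failure of the Printed Statement.** *Let $\lambda=\lambda_n$ be nonrandom, and let $\Phi$ be the standard normal distribution function.*

*(a) If $\lambda_n\le\Lambda$ for some $\Lambda>0$, and $\theta=0$ or $\theta=1/n$, then $\liminf\mathbb ER_\lambda\ge\frac12\Phi(-\sqrt2\Lambda)>0$.*

*(b) If $\lambda_n\to\infty$ and $\theta=-1/2$, then $\sqrt n\,\mathbb E|R_\lambda|\to\infty$.*

*Consequently, every sequence $\lambda_n$ violates (2) at $\theta=0$ or at $\theta=-1/2$.*

*Proof.* We have $W(a)=(-a,\theta a)$ and $D(a)=(1+\theta)a$. Let $\hat\theta$ be the sample mean of $X_i$ in subgroup 1. With probability tending to one, both subgroups are nonempty, $\hat\beta=1$ and $\hat\theta>-1$. On this event $\hat W(a)=(-a,\hat\theta a)$, so $\hat\pi_\lambda$ is the least element of $\hat\Pi_0(\lambda)$. If also $\hat\theta<0$, then for every $\nu$,

$$(1-a)|\hat\theta|\le\hat g_\nu(a)=(1-a)(1-\nu+\nu|\hat\theta|)\le1-a. \tag{3}$$

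(a) The function $W_\nu$ vanishes identically at $\nu=1/(1+\theta)$. Hence $\Pi_0=[0,1]$, $D^*=0$ and $R_\lambda\ge\hat\pi_\lambda\ge0$. If $\hat\theta<-2\Lambda/\sqrt n$, the lower bound in (3) forces $\hat\pi_\lambda\ge1/2$. Since $\sqrt n\,\hat\theta$ converges in law to $N(0,2)$, this event has limiting probability $\Phi(-\sqrt2\Lambda)$.

(b) Now $\Pi_0=\{1\}$ and $|R_\lambda|=(1-\hat\pi_\lambda)/2$. With probability tending to one, the upper bound in (3) gives $1-\hat\pi_\lambda\ge\min(1,\lambda/K)$.

For the last claim, pass to a subsequence along which $\lambda_n$ is bounded or tends to infinity. ∎

The case $\theta=1/n$ shows that the failure persists if the weights $\nu=0$ and $\nu=1$ are excluded from the definition of $\Pi_0$.

The conflict between (a) and KNCB's proof comes from their Section A.7. There, Markov's inequality is applied with the threshold as a multiplier instead of a divisor, which leads to the condition $\lambda\le\gamma/(CM)$ for failure probability $\gamma$. The correct first-moment condition is $\lambda\gtrsim M/\gamma$. At their choice $\gamma=n^{-1/2}$, it gives a slack that does not vanish. This is why Lemma 1 bounds a second moment.

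**Proposition 2. Role of the Regularity Conditions.** *If any one of $J\gtrsim n$, independence of the $Z_j$, or (R3) is dropped, then (1) can fail for every choice of $\lambda$, even when $\beta_0$ is known.*

*Proof.* Take $\theta=1$ and $\Pi=\{1/4,\pi^\circ\}$, where $\pi^\circ_j=\zeta\in\{0,1\}$ for all $j$. In the three cases, respectively, let

- $J=1$, with $\zeta=Z_1$ an independent fair coin;
- $Z_1=\dots=Z_J=\zeta$ be a single independent fair coin;
- $\zeta=\mathbf 1\{n^{-1}\sum_iX_i>0\}$.

In each case $W(\pi^\circ)\to(-\frac12,\frac12)$, while $W(1/4)=(-\frac14,\frac14)$. So for large $n$ we have $D^*=1/2$ and $R_\lambda\ge0$.

With probability tending to $1/2$, both subgroups are nonempty and $\zeta=0$. Then $\hat W(\pi^\circ)=(0,0)$ and $\hat W(1/4)=(-\frac14,\frac14)$. Thus $\pi^\circ$ minimizes $\hat W_{\nu_k}$ at any grid point $\nu_k\ge1/2$, and it is selected. Hence $\liminf\mathbb ER_\lambda\ge1/4$. ∎

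## 5 Discussion

Under BNI with a linear exposure model, the regret analysis needs only pairwise dependence bounds for the outcome units. The delicate part is the frontier, which can jump when a subgroup is nearly indifferent between policies. A growing slack parameter protects the one-sided bound against such jumps, and a margin condition rules them out.

Two limitations remain. First, like KNCB, we take the rate of $\hat\beta$ as an input. Condition (R1) does not follow from asymptotic normality alone, and with only a rate in probability our conclusion is the one in Remark 3.1. Second, we have shown that (1) requires $\lambda\to\infty$ and that $\lambda=Mn^{1/4}$ suffices. We do not claim that the exponent $1/4$ is the smallest possible.

## Appendix A. Proofs

### A.1 Spatial Setup and Mixing Assumptions

Outcome units have fixed locations in $\mathbb R^2$, and $\rho(i,i')$ is their distance in the maximum norm. Let $b(i,i')$ be the $\beta$-mixing coefficient of $(S_i,X_i)$ and $(S_{i'},X_{i'})$. This is the total variation distance between their joint law and the product of their laws.

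**(Sp1)** *Separation.* $\rho(i,i')\ge1$ for $i\ne i'$.

**(Sp2)** *Mixing.* For some $\tau>2$, $b(i,i')\le2r^{-\tau-1}$ whenever $\rho(i,i')\ge r$.

KNCB impose (Sp2) on pairs of finite sets of units. We have stated only the case of two single units, which is all we use.

### A.2 Helper Lemmas

**Lemma 2. Variance of a Spatial Average.** *If $\xi_i$ is a function of $(S_i,X_i)$ with $|\xi_i|\le B$, then $\|n^{-1}\sum_i(\xi_i-\mathbb E\xi_i)\|_2\le13B/\sqrt n$.*

*Proof.* Fix $i$ and an integer $r\ge1$, and consider the units $i'$ with $r\le\rho(i,i')<r+1$. The open unit squares centered at these units are disjoint and lie in a square annulus of area $(2r+3)^2-(2r-1)^2\le24r$. So there are at most $24r$ such units. Each satisfies $|\operatorname{Cov}(\xi_i,\xi_{i'})|\le2B^2b(i,i')\le4B^2r^{-3}$. Therefore

$$\operatorname{Var}\Big(\sum_i\xi_i\Big)\le nB^2\Big(1+96\sum_{r\ge1}r^{-2}\Big)\le169\,nB^2.\qquad∎$$

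We also use the standard maximal inequality for independent variables (Pollard, 1990, Section 7). Let $\omega_1,\dots,\omega_J$ be independent, not necessarily identically distributed, and let $\Psi$ be a class of functions bounded in absolute value by 1. Then

$$\Big\|\sup_{\psi\in\Psi}\Big|\frac1J\sum_j\big(\psi(\omega_j)-\mathbb E\psi(\omega_j)\big)\Big|\Big\|_2\le\frac C{\sqrt J}\int_0^1\sup_Q\sqrt{1+\log\mathcal N(\varepsilon,\Psi,L^2(Q))}\,d\varepsilon, \tag{A.1}$$

where $C$ is universal and $Q$ ranges over finitely supported probability measures.

### A.3 Proof of Lemma 1

By (Est1), $|U_{js}|$ and $|\hat U_{js}|$ are at most $M\hat p_s$. Hence $T_{js}$, $\hat T_{js}$, $W_s$ and $\hat W_s$ are all bounded by $M$ in absolute value. Since $\hat U_{js}=\hat p_s\hat T_{js}$,

$$p_s(\hat T_{js}-T_{js})=(\hat U_{js}-U_{js})+(U_{js}-\mathbb EU_{js})+(p_s-\hat p_s)\hat T_{js}.$$

The first term is at most $r_n$ in absolute value, and Lemma 2 applies to $U_{js}$ and $\hat p_s$. It also applies to each coordinate of $\eta_j$. Writing $h_j=ML|\eta_j-\mathbb E\eta_j|$, we obtain, uniformly in $j$,

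$$\|\hat T_{js}-T_{js}\|_2+\|U_{js}/p_s-T_{js}\|_2+\|h_j\|_2\lesssim M/\sqrt n. \tag{A.2}$$

Let $V_s(\pi)=J^{-1}\sum_jT_{js}\,\pi(\mathbb E\eta_j,Z_j)$. For any real $t$, (R3) and $0\le\pi_j\le1$ give

$$|t\pi_j-T_{js}\,\pi(\mathbb E\eta_j,Z_j)|\le|t-T_{js}|+h_j.$$

The right side does not involve $\pi$. Take $t=\hat T_{js}$ to compare $\hat W_s$ with $V_s$. Take $t=U_{js}/p_s$, and then expectations, to compare $W_s$ with $\mathbb EV_s$. This yields

$$\sup_\Pi|\hat W_s-W_s|\le\frac1J\sum_j\Big(|\hat T_{js}-T_{js}|+h_j+\mathbb E|U_{js}/p_s-T_{js}|+\mathbb Eh_j\Big)+\sup_\Pi|V_s-\mathbb EV_s|.$$

The average has $L^2$ norm $\lesssim M/\sqrt n$, by (A.2) and Minkowski's inequality.

For the last term, apply (A.1) to $\omega_j=(T_{js}/M,\mathbb E\eta_j,Z_j)$ and the functions $(u,\eta,z)\mapsto u\,\pi(\eta,z)$ on $|u|\le1$. Multiplication by $u$ does not increase distances, so these functions inherit the bound in (Est3). As $p'<2$, the entropy integral is bounded. By (R2), the last term has $L^2$ norm $\lesssim M/\sqrt J\lesssim M/\sqrt n$. Summing over $s\in\{0,1\}$ completes the proof. ∎

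### A.4 Proof of Theorem 1

For any weights $\nu,\nu'$, we have $\sup_\Pi|W_\nu-\hat W_{\nu'}|\le\delta+2M|\nu-\nu'|$. The infima of the two functions differ by no more than this, so

$$|g_\nu(\pi)-\hat g_{\nu'}(\pi)|\le2\delta+4M|\nu-\nu'|. \tag{A.3}$$

Take $\nu=\nu'$ to be a grid point at which $\hat\pi_\lambda$ is feasible. Then

$$G(\hat\pi_\lambda)\le\lambda/K+2\delta, \tag{A.4}$$

and Lemma 1 gives the third bound.

Next let $E=\{2K\delta+4M\le\lambda\}$. By Markov's inequality and Lemma 1,

$$\mathbb P(E^c)\le\mathbb E(2K\delta+4M)^2/\lambda^2\lesssim M^2/\lambda^2.$$

If $g_\nu(\pi)=0$ and $\nu_k$ is the grid point nearest to $\nu$, then (A.3) gives $\hat g_{\nu_k}(\pi)\le2\delta+4M/K$. Thus $\Pi_0\subseteq\hat\Pi_0(\lambda)$ on $E$, which proves the second bound.

On $E$, every $\pi\in\Pi_0$ therefore satisfies

$$D(\hat\pi_\lambda)\le\hat D(\hat\pi_\lambda)+2\delta\le\hat D(\pi)+2\delta\le D(\pi)+4\delta.$$

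Since $0\le D\le2M$, it follows that

$$R_\lambda^+\le4\delta+2M\,\mathbf 1_{E^c}.$$

Taking expectations proves the first bound. Finally, $M^3/\lambda^2\le M/\sqrt n$ when $\lambda\ge Mn^{1/4}$. ∎

### A.5 Proof of Theorem 2

Put $d_s=W_s(\pi^s)-W_{1-s}(\pi^s)$ and $d=\max(0,d_0,d_1)$. For a policy $\pi$ and a subgroup $s$, write

$$x=W_s(\pi)-W_s(\pi^s),\qquad y=W_{1-s}(\pi)-W_{1-s}(\pi^s).$$

By (Mar), $|y|\le\kappa x$. In particular $\pi^s$ minimizes $W_s$, so $x=g_s(\pi)$. Also,

$$W_s(\pi)-W_{1-s}(\pi)=d_s+x-y. \tag{A.5}$$

**Lower bound.** Each $g_\nu(\pi)$ is at least $W_\nu(\pi)-W_\nu(\pi^s)$, which is a convex combination of $x$ and $y$. Hence $\min(x,y)\le G(\pi)$. As $y\le\kappa x$ and $\kappa\ge1$, this gives $y\le\kappa G(\pi)$. Using (A.5) for both values of $s$, together with $D\ge0$, we obtain

$$D(\pi)\ge d-\kappa G(\pi). \tag{A.6}$$

**Upper bound.** Let $\tilde\pi$ minimize $\max(\hat W_0,\hat W_1)$, with value $m$. The convex set $\hat W(\Pi)$ misses the open quadrant $(-\infty,m)^2$. A separating line gives a weight $\nu\in[0,1]$ with $\hat W_\nu\ge m$ on $\Pi$, and equality must hold at $\tilde\pi$. Thus $\hat g_\nu(\tilde\pi)=0$. Since $\hat g_\nu$ is $4M$-Lipschitz in $\nu$ and $\lambda\ge4M$, we have $\tilde\pi\in\hat\Pi_0(\lambda)$.

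Suppose $\hat W_s(\tilde\pi)>\hat W_{1-s}(\tilde\pi)$ for some $s$. Then $\hat W_\nu(\tilde\pi)=m$ forces $\nu=s$, so (A.3) gives $x\le2\delta$ at $\tilde\pi$. By (A.5),

$$\hat D(\tilde\pi)\le d_s+(1+\kappa)x+2\delta\le d+6\kappa\delta.$$

If there is no such $s$, then $\hat D(\tilde\pi)=0$. In either case,

$$D(\hat\pi_\lambda)\le\hat D(\tilde\pi)+2\delta\le d+8\kappa\delta. \tag{A.7}$$

**Conclusion.** The same construction with $W$ in place of $\hat W$, so that $\delta=0$, produces a policy in $\Pi_0$ with disparity at most $d$. With (A.6), this shows that $D^*=d$. Now (A.4), (A.6) and (A.7) give

$$|R_\lambda|\le\kappa\,(8\delta+\lambda/K).$$

The theorem follows from Lemma 1. ∎
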